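\documentclass{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\hbga}{\hat{\boldsymbol{\gamma}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}

\begin{document}

\title[A short stability proof for the inverse nonlinear FFT]{A short stability proof for the inverse nonlinear fast Fourier transform on SU(2) with outer data}
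\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse nonlinear Fourier transform on $\mathrm{SU}(2)$ recovers a sequence of length $n$ from a pair of polynomials $(a^*,b)$. Ni, Sarkar, Ying and Lin proved that layer stripping and the inverse nonlinear fast Fourier transform are numerically stable when $a^*$ has no zeros in the unit disk and $|b|\le 1-\eta$ on the unit circle. Ni and Ying later sharpened the analysis of the fast algorithm. We give one short proof for both algorithms under the same assumptions. It bounds the error directly by a residual, using Cramer's rule for a $2\times2$ matrix, and needs neither a backward error construction nor a triangular factorization. In the standard floating-point model with unit roundoff $u$, the relative error is $\Or(n^{3/2}\eta^{-1/2}u)$ whenever $n^{3/2}\eta^{-1/2}u$ is below an absolute constant. This improves the bound of Ni and Ying by a factor $\eta^{1/2}$.
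\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A Fourier series is a sum of oscillating terms, and a nonlinear Fourier series is an ordered product of oscillating matrices. Such products are classical in scattering theory and in the theory of orthogonal polynomials, where the matrices lie in $\mathrm{SU}(1,1)$ \cite{TT12}. The $\mathrm{SU}(2)$ theory was developed by Tsai \cite{Tsa05}. It has become a tool in quantum computing, because the phase factors of quantum signal processing \cite{LC17} can be found by inverting such a product \cite{AMT24,NSYL25}.

Write $f^*(z):=\overline{f(1/\bar z)}$ and $s(t):=\sqrt{1+|t|^2}$. The $\mathrm{SU}(2)$ \emph{nonlinear Fourier transform} (NLFT) of $\bga=(\gamma_0,\dots,\gamma_{n-1})\in\CC^n$ is the pair $(a,b)$ given by
\begin{equation}\label{eq:nlft}
\begin{pmatrix} a&b\\-b^*&a^*\end{pmatrix}
=\prod_{k=0}^{n-1}\frac1{s(\gamma_k)}
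\begin{pmatrix}1&\gamma_kz^k\\-\overline{\gamma_k}z^{-k}&1\end{pmatrix},
\end{equation}
with $k$ increasing from left to right. Every pair of Laurent polynomials with $aa^*+bb^*=1$ and $0<a^*(0)<\infty$, in which $b$ is a polynomial of degree less than $n$, arises from exactly one $\bga\in\CC^n$ \cite[Lemma~2.1, Theorem~2.3]{Tsa05}.

\begin{problem}[Inverse NLFT]\label{prob:inverse}
Compute $\bga$ from the coefficients of $a^*$ and $b$.
\end{problem}

Layer stripping solves this problem in $\Or(n^2)$ operations. Its divide-and-conquer form, the inverse nonlinear fast Fourier transform (inverse nonlinear FFT), takes $\Or(n\log^2n)$. On general data, rounding errors can grow exponentially with $n$. The main result of Ni, Sarkar, Ying and Lin \cite[Theorems~5.5 and~5.6]{NSYL25} is that both algorithms need only polylogarithmically many bits of precision if, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:outer}
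a^*\text{ is \emph{outer} (it has no zeros in the open unit disk)},\qquad \sup_{|z|=1}|b(z)|\le1-\eta .
\end{equation}
Our purpose is to give a simpler proof of this result.

\subsection{Contribution}

Assume \eqref{eq:outer} and the standard floating-point model with unit roundoff $u$. We prove that both algorithms have relative error $\Or(n^{3/2}\eta^{-1/2}u)$ once $n^{3/2}\eta^{-1/2}u$ is below an absolute constant (Theorem~\ref{thm:main}). This implies the two theorems of \cite{NSYL25} and the later bound of Ni and Ying \cite{NY26}; see Table~\ref{tab:bounds}. Three observations make the proof short.

\begin{enumerate}[(i)]
\item (A residual bounds the error). Strip the exact input using the computed parameters, and record the coefficients that should have vanished. Under \eqref{eq:outer}, if this residual is small then so is the error (Lemma~\ref{lem:error}). The proof averages one $2\times2$ identity over the unit circle.

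\item (One estimate for absolute and relative errors). Both algorithms leave a small residual on every input (Lemma~\ref{lem:computed}). We prove this in a norm with a free weight on the second component. Choosing the weight at the end gives relative accuracy even for very small $\bga$.

\item (No analysis of intermediate pivots). The bound on the residual assumes nothing about the computed divisors. The absence of division by zero is read off from the final error estimate.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Reference & Algorithm & Relative error\\
\hline
\cite[Theorem~5.5]{NSYL25} & Layer stripping & $\Or(n^3\eta^{-5/2}u)$\\
\cite[Theorem~5.6]{NSYL25} & Inverse nonlinear FFT & $e^{\Or(\log^2n+\log n\log\eta^{-1})}u$\\
\cite[Theorem~1.1]{NY26} & Inverse nonlinear FFT & $\Or(n^{3/2}\eta^{-1}u)$\\
Theorem~\ref{thm:main} & Both & $\Or(n^{3/2}\eta^{-1/2}u)$\\
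\hline
\end{tabular}
\vspace{0.1cm}
\caption{Bounds on the relative $\ell_2$ error under \eqref{eq:outer}, for $n\ge2$ and sufficiently small $u$.}
\label{tab:bounds}
\end{table}

\subsection{Related works}

Haah \cite{Haa19} analyzed a stripping procedure without assuming outerness, using a number of bits roughly linear in $n$. The Riemann--Hilbert method \cite{ALM26} and the Half-Cholesky method \cite{NY24} are stable alternatives to layer stripping. The inverse nonlinear FFT of \cite{NSYL25} adapts the superfast Toeplitz solver of Ammar and Gragg \cite{AG89}.

The proofs in \cite{NSYL25} identify layer stripping with the $LDL^*$ factorization of a matrix with displacement structure. They express $\bga$ as the solution of a triangular system and apply perturbation theory for LU factorization. For the fast algorithm this is repeated at every level of the recursion.

The closest work is that of Ni and Ying \cite{NY26}. They construct a backward perturbation of the input by lifting perturbations up the recursion tree, and they track off-diagonal and second-component errors by additional estimates. They then apply a perturbation bound for the triangular factor, and exclude division by zero by extending the analysis to partially completed runs. Observations (i)--(iii) replace these four steps. Several other ingredients of our proof already appear in their paper. These are the unitarity of stripping with prescribed parameters \cite[Lemmas~2.1 and~2.3]{NY26}, where our residual is the vector called $\boldsymbol\beta$; a root-sum-square recurrence on the tree \cite[Lemma~3.2]{NY26}; the unweighted error bounds for FFT products \cite[Lemmas~4.1 and~4.2]{NY26}; and a closing absorption argument. We prove the versions that we need.

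The idea behind Lemma~\ref{lem:error} is the classical uniqueness argument for Riemann--Hilbert factorization: the quotient of two solutions is holomorphic on both sides of the circle, and hence constant. We use a quantitative form in which one solution is only approximate. For Riemann--Hilbert factorization in the NLFT setting see \cite{TT12,Tsa05}, and see \cite{AMT24,ALM26} for Lipschitz estimates derived from it.

\subsection{Outline}

Section~\ref{sec:structure} collects elementary identities, and Section~\ref{sec:algorithms} recalls the two algorithms. Section~\ref{sec:stability} states and proves the stability theorem. The only external results used in the proof are the textbook rounding error bounds stated in Section~\ref{ssec:model}.

\subsection{Notation}

The unit circle is $\TT$ and the closed unit disk is $\overline\DD$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, $\norm{\cdot}_1$ the $\ell_1$ norm, and $\norm{\cdot}_F$ the Frobenius norm. The integral $\int_\TT$ and the norms $\norm{\cdot}_{L^p}$ refer to normalized arc length. Thus $\int_\TT f$ is the constant Fourier coefficient of $f$, and it equals $f(0)$ if $f$ is holomorphic near $\overline\DD$.

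A \emph{pair} is a column of two Laurent polynomials, and $\be_2=(0,1)^T$. The projections $P_+$, $P_-$ and $T_m$ keep the powers $z^j$ with $j\ge0$, $j<0$ and $0\le j<m$, respectively. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

\section{Nonlinear Fourier transform and transfer matrices}
\label{sec:structure}

Let $(a_k,b_k)$ be the NLFT of $(\gamma_k,\dots,\gamma_{n-1})$ and put $G_k:=(a_k^*,b_k)^T$. Thus $G:=G_0$ is the input of Problem~\ref{prob:inverse}, and $G_n=(1,0)^T$. Splitting off the leftmost factor in \eqref{eq:nlft} gives
\[
a_k^*=\frac{a_{k+1}^*-\overline{\gamma_k}\,zb_{k+1}}{s(\gamma_k)},\qquad
b_k=\frac{\gamma_ka_{k+1}^*+zb_{k+1}}{s(\gamma_k)} .
\]
Hence, for $k<n$, the pair $G_k$ is a polynomial of degree less than $n-k$, and
\begin{equation}\label{eq:pivot}
G_k(0)=\pi_k\begin{pmatrix}1\\ \gamma_k\end{pmatrix},\qquad \pi_k:=\prod_{j=k}^{n-1}s(\gamma_j)^{-1}.
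\end{equation}
Solving for $G_{k+1}$, we obtain
\begin{equation}\label{eq:U}
G_{k+1}=U(\gamma_k)G_k,\qquad
U(t):=\frac1{s(t)}\begin{pmatrix}1&\bar t\\-tz^{-1}&z^{-1}\end{pmatrix}.
\end{equation}

The \emph{transfer matrix} of an arbitrary $\bg\in\CC^k$ is $W_\bg:=U(g_{k-1})\cdots U(g_0)$. It is unitary on $\TT$, has determinant $z^{-k}$, and has the form
\begin{equation}\label{eq:W}
W_\bg=\begin{pmatrix}\zeta^*&\xi^*\\-z^{-k}\xi&z^{-k}\zeta\end{pmatrix}.
\end{equation}
Indeed, $(\zeta,\xi)=(1,0)$ for $k=0$, and appending $t$ to $\bg$ replaces $(\zeta,\xi)$ by $(\zeta-tz^k\xi^*,\ \xi+tz^k\zeta^*)/s(t)$. By induction, $\zeta$ and $\xi$ are polynomials, of degree less than $k$ if $k\ge1$. Moreover, $z^k\xi^*$ vanishes at $0$ and $\zeta(0)=\prod_{j<k}s(g_j)^{-1}$.

On $\TT$ we have $|\zeta|^2+|\xi|^2=1$, and $\zeta(0)\ge e^{-\norm{\bg}^2/2}\ge1-\norm{\bg}^2/2$. The same holds for $(a^*,b)$ and $\bga$. Therefore
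\begin{equation}\label{eq:small}
\norm{(\zeta-1,\xi)}_{L^2}^2=2-2\zeta(0)\le\norm{\bg}^2,\qquad
\norm{(a^*-1,b)}_{L^2}^2\le\norm{\bga}^2 .
\end{equation}

Under \eqref{eq:outer}, $|a^*|^2=1-|b|^2\ge\eta$ on $\TT$, so $1/a^*$ is holomorphic near $\overline\DD$. The maximum principle and \eqref{eq:pivot} then give
\begin{equation}\label{eq:lower}
|a^*|\ge\sqrt\eta\ \text{ on }\overline\DD,\qquad
\pi_k\ge\pi_0=a^*(0)\ge\sqrt\eta,\qquad
\norm{\bga}\le\pi_0^{-1}\le\eta^{-1/2}.
\end{equation}

\section{Layer stripping and the inverse nonlinear FFT}
\label{sec:algorithms}

By \eqref{eq:pivot} and \eqref{eq:U}, one can read $\gamma_k$ from $G_k(0)$ and then pass to $G_{k+1}$. Since $U(t)$ contains only the powers $z^0$ and $z^{-1}$, the first $m$ parameters depend only on $T_mG$. This leads to Algorithm~\ref{alg:inverse}, which is \cite[Algorithm~1]{NSYL25} written with transfer matrices. Our polynomial $\zeta$ is called $\eta_n$ there.

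\begin{algorithm}[ht]
\caption{Inverse nonlinear FFT: a call of length $n$}
\label{alg:inverse}
\raggedright
\textbf{Input:} A polynomial pair $H=(p,q)^T$ of degree less than $n$. The top call has $H=G$.

\textbf{Output:} A vector $\bg\in\CC^n$ and its transfer matrix.

\textbf{Step 1:} If $n=1$, return $g_0=q/p$ and $U(g_0)$.

\textbf{Step 2:} Put $m=\lceil n/2\rceil$ and $l=n-m$. A call of length $m$ on $T_mH$ returns $\bg'$ and $W'$.

\textbf{Step 3:} Compute $H''=T_l(W'H)$.

\textbf{Step 4:} A call of length $l$ on $H''$ returns $\bg''$ and $W''$.

\textbf{Step 5:} Return $\bg=(\bg',\bg'')$ and $W''W'$.
\end{algorithm}

The products in Steps 3 and 5 are evaluated by FFT. A matrix of the form \eqref{eq:W} is stored through $\xi$ and $\zeta$. Products preserve this form, whether or not the factors are unitary. Thus Step 5 computes only the second row, and the first row follows by conjugating and reversing coefficients.

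\emph{Layer stripping} is the same recursion with $m=1$. In that case Step 3 is evaluated directly, and the matrix product in Step 5 is omitted.

\section{Numerical stability of the inverse NLFT}
\label{sec:stability}

After stating the theorem in Section~\ref{ssec:model}, we define the residual in Section~\ref{ssec:residual} and show in Section~\ref{ssec:error} that it controls the error. Neither step involves rounding. Section~\ref{ssec:computed} bounds the residual of the computed sequence, without using outerness. Section~\ref{ssec:proof} combines the two estimates.

\subsection{Floating-point model and the stability theorem}
\label{ssec:model}

We use the standard model without overflow or underflow. Real arithmetic operations and square roots have relative error at most $u=2^{-r}$, where $r$ is the number of bits. Complex arithmetic operations then have relative error $\Or(u)$ \cite[Lemma~3.5]{Hig02}. Conjugation, sign changes and rearrangement of coefficients are exact.

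In a call of length $n$, FFT products use radix-2 transforms of a length $N\lesssim n$ that is large enough to prevent wrap-around. The roots of unity are accurate to $\Or(u)$. By \cite[Theorem~24.2]{Hig02}, if $u\log N$ is below an absolute constant, the computed transform satisfies
\begin{equation}\label{eq:fft}
\norm{\fl(\mathrm{FFT}\,\mathbf x)-\mathrm{FFT}\,\mathbf x}\le\varepsilon_N\norm{\mathrm{FFT}\,\mathbf x},\qquad \varepsilon_N:=C_0\,u\log N,
\end{equation}
for an absolute constant $C_0$. The same holds for the inverse transform.

\begin{theorem}[Stability of both algorithms]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $(a,b)$ be the NLFT of $\bga\in\CC^n$, assume \eqref{eq:outer}, and suppose that $n^{3/2}\eta^{-1/2}u\le c$. Apply layer stripping or the inverse nonlinear FFT, in the model above, to the coefficients of $a^*$ and $b$, given exactly or rounded to working precision. Then no division by zero occurs, and the output $\hbga$ satisfies
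\[
\norm{\hbga-\bga}\le C\,n^{3/2}\eta^{-1/2}u\,\norm{\bga}.
\]
In particular, $\frac32\log_2n+\frac12\log_2\eta^{-1}+\log_2\epsilon^{-1}+\Or(1)$ bits suffice for relative error $\epsilon\in(0,1)$.
\end{theorem}

For the analysis, we let Step 1 use $g_0=1/u$ if $p=0$, so that both algorithms finish on every input. At the end we show that this rule is never invoked under the hypotheses of the theorem.

\subsection{The residual of a sequence}
\label{ssec:residual}

Let $H$ be any polynomial pair and $\bg\in\CC^n$ any vector. Starting from $H_0=H$, define polynomial pairs $H_k$ and numbers $r_k$ by
\begin{equation}\label{eq:residual}
U(g_k)H_k=H_{k+1}+r_kz^{-1}\be_2,\qquad\text{so that}\qquad r_k=\frac{(-g_k,\,1)\,H_k(0)}{s(g_k)} .
\end{equation}
We call $\br(\bg,H):=(r_0,\dots,r_{n-1})$ the \emph{residual}. It is linear in $H$, and $\br(\bga,G)=0$. Write $\bg_{<k}:=(g_0,\dots,g_{k-1})$.

\begin{lemma}[Properties of the residual]\label{lem:residual}
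\leavevmode
\begin{enumerate}[(a)]
\item For $0\le k\le n$, we have $P_+(W_{\bg_{<k}}H)=H_k$ and $\norm{P_-(W_{\bg_{<k}}H)}_{L^2}^2=\sum_{j<k}|r_j|^2$.
\item If $\bg=(\bg',\bg'')$ with $\bg'\in\CC^m$ and $\bg''\in\CC^l$, then
\[
\br(\bg,H)=\big(\br(\bg',T_mH),\ \br(\bg'',T_l(W_{\bg'}H))\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplication by $U(t)$ never raises a power of $z$, so negative powers stay negative. This gives the first identity in (a) by induction. The two terms $H_{k+1}$ and $r_kz^{-1}\be_2$ in \eqref{eq:residual} are orthogonal, so $\norm{H}_{L^2}^2=\norm{H_k}_{L^2}^2+\sum_{j<k}|r_j|^2$. The second identity follows because $W_{\bg_{<k}}$ is unitary on $\TT$.

For (b), the definition gives $\br(\bg,H)=(\br(\bg',H),\br(\bg'',H_m))$. Each factor $U(t)$ lowers a power by at most one, so a residual of length $j$ depends only on the first $j$ coefficients of the pair. Finally, $T_lH_m=T_l(W_{\bg'}H)$ by (a).
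\end{proof}

\subsection{From the residual to the error}
\label{ssec:error}

The next lemma is the step in which outerness matters.

\begin{lemma}[A small residual gives a small error]\label{lem:error}
Assume \eqref{eq:outer}. If $\bg\in\CC^n$ satisfies $\delta:=\eta^{-1/2}\norm{\br(\bg,G)}\le\frac14$, then
\[
\norm{\bg-\bga}\le9\delta\,\big(1+\norm{\bg}+\sqrt n\,\norm{\bga}\big).
\]
\end{lemma}

\begin{proof}
Fix $0\le k<n$. Let $W$ and $\tilde W$ be the transfer matrices of $\bga_{<k}$ and $\bg_{<k}$, with polynomials $\zeta,\xi$ and $\tilde\zeta,\tilde\xi$ as in \eqref{eq:W}. Put
\[
F:=\tilde WG,\qquad
V:=z^k\tilde W\be_2=\begin{pmatrix}z^k\tilde\xi^*\\ \tilde\zeta\end{pmatrix},\qquad
\begin{pmatrix}x\\y\end{pmatrix}:=\frac1{\pi_k}\int_\TT F,\qquad
\tau:=\frac{\tilde\zeta(0)}{\zeta(0)}>0 .
\]
By Lemma~\ref{lem:residual}(a), \eqref{eq:residual} and \eqref{eq:lower},
\begin{equation}\label{eq:g-close}
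\norm{P_-F}_{L^2}\le\delta\sqrt\eta,\qquad
|y-g_kx|=\frac{s(g_k)|r_k|}{\pi_k}\le(1+\norm{\bg})\frac{|r_k|}{\sqrt\eta},
\end{equation}
where $r_k$ is the $k$th entry of $\br(\bg,G)$. We will show that $y-\gamma_kx$ is also small, and that $x$ is not.

The matrix $M:=\tilde WW^{-1}$ lies in $\mathrm{SU}(2)$ on $\TT$. It maps the two columns of
\[
W\,(G,\ z^k\be_2)=\begin{pmatrix}a_k^*&z^k\xi^*\\ b_k&\zeta\end{pmatrix}
\]
to $F$ and $V$. The displayed matrix has determinant $z^{-k}\cdot z^ka^*=a^*$. Hence $\det(F,V)=a^*$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
M=F\varphi+V\psi,\qquad
\varphi:=\frac{(\zeta,\ -z^k\xi^*)}{a^*},\qquad
\psi:=\frac{(-b_k,\ a_k^*)}{a^*}.
\end{equation}
By outerness, the rows $\varphi$ and $\psi$ are holomorphic near $\overline\DD$, and so are the polynomials $P_+F$ and $V$. Since $a^*(0)=\zeta(0)\pi_k$, their values at $0$ are
\[
\varphi(0)=\frac{(1,\,0)}{\pi_k},\qquad
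\psi(0)=\frac{(-\gamma_k,\,1)}{\zeta(0)},\qquad
(P_+F)(0)=\pi_k\begin{pmatrix}x\\y\end{pmatrix},\qquad
V(0)=\begin{pmatrix}0\\ \tilde\zeta(0)\end{pmatrix}.
\]
Averaging \eqref{eq:cramer} over $\TT$ therefore yields
\[
\int_\TT M=\begin{pmatrix}x&0\\y-\tau\gamma_k&\tau\end{pmatrix}+E,\qquad E:=\int_\TT(P_-F)\,\varphi .
\]
The relations $M_{11}=\overline{M_{22}}$ and $M_{21}=-\overline{M_{12}}$ survive averaging. Thus $x-\tau=\overline{E_{22}}-E_{11}$ and $y-\tau\gamma_k=-\overline{E_{12}}-E_{21}$, and so
\begin{equation}\label{eq:xy}
|x-\tau|\le\sqrt2\,\norm{E}_F,\qquad |y-\tau\gamma_k|\le\sqrt2\,\norm{E}_F .
\end{equation}

To bound $E$, note that $\norm{\varphi}_{L^2}\le\eta^{-1/2}$. Also, since $P_-F$ has mean zero, we may replace $\varphi$ by $\varphi-(1,0)$ in the definition of $E$, and \eqref{eq:small} gives
\[
\norm{\varphi-(1,0)}_{L^2}\le\eta^{-1/2}\norm{(\zeta-a^*,\xi)}_{L^2}\le2\eta^{-1/2}\norm{\bga}.
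\]
By the Cauchy--Schwarz inequality, $\norm{E}_F\le\delta\min\{1,2\norm{\bga}\}$. Now \eqref{eq:xy} implies
\begin{equation}\label{eq:gamma-close}
|y-\gamma_kx|\le\sqrt2\,(1+|\gamma_k|)\norm{E}_F\le3\sqrt2\,\delta\norm{\bga}.
\end{equation}

Next, averaging $a^*=\det(F,V)$ in the same way gives
\[
a^*(0)=a^*(0)\,\tau x+\int_\TT\det(P_-F,V).
\]
Since $V$ is a unit vector on $\TT$, it follows that $|1-\tau x|\le\delta\le\frac14$. If $|x|<\frac12$, then \eqref{eq:xy} would give $\tau<\frac12+\sqrt2\delta<1$ and hence $|\tau x|<\frac12$, a contradiction. So $|x|\ge\frac12$, and \eqref{eq:g-close} and \eqref{eq:gamma-close} combine to
\[
|g_k-\gamma_k|\le2(1+\norm{\bg})\frac{|r_k|}{\sqrt\eta}+6\sqrt2\,\delta\norm{\bga}.
\]
Taking the $\ell_2$ norm over $k$ proves the lemma.
\end{proof}

\subsection{The residual of the computed sequence}
\label{ssec:computed}

For a relative error bound, the residual must shrink with $\bga$. To capture this, fix $\lambda\ge1$ and put $D:=\mathrm{diag}(1,\lambda)$. For a pair $H$, a $2\times2$ matrix function $A$ and a vector $\bg$, define
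\[
\wn{H}:=\norm{DH}_{L^2},\qquad
\wn{A}:=\sup_{z\in\TT}\norm{DA(z)D^{-1}},\qquad
w(\bg):=e^{(\lambda-1)\norm{\bg}_1}.
\]
These norms are submultiplicative, $\wn{T_mH}\le\wn{H}$, and $w\ge1$ is multiplicative under concatenation. All constants below are independent of $\lambda$.

The matrix $DU(t)D^{-1}-U(t)$ is antidiagonal, with entries of modulus at most $(\lambda-1)|t|$ on $\TT$. Hence $\wn{U(t)}\le w(t)$. The orthogonality in \eqref{eq:residual} then gives $\wn{H_{k+1}}^2+\lambda^2|r_k|^2\le w(g_k)^2\wn{H_k}^2$. By induction, $\wn{H_k}^2+\lambda^2\sum_{j<k}|r_j|^2\le w(\bg_{<k})^2\wn{H}^2$. In summary,
\begin{equation}\label{eq:weighted}
\wn{W_\bg}\le w(\bg),\qquad \lambda\norm{\br(\bg,H)}\le w(\bg)\wn{H}.
\end{equation}

\begin{lemma}[Rounding error of one product]\label{lem:product}
Suppose that $nu$ is below a sufficiently small absolute constant. Let $A$ and $B$ be the stored operands of the product in Step 3 or Step 5 of a call of length $n$. Then
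\[
\wn{\fl(AB)-AB}\lesssim n^{3/4}u\,\wn{A}\,\wn{B}.
\]
For layer stripping, the factor $n^{3/4}$ can be omitted.
\end{lemma}

\begin{proof}
After multiplication by powers of $z$, all entries are polynomials of degree less than $N$. The values of such a polynomial $f$ at the $N$th roots of unity have root mean square (rms) equal to $\norm{f}_{L^2}$, and
\begin{equation}\label{eq:L2-Linfty}
\norm{f}_{L^2}\le\norm{f}_{L^\infty}\le\sqrt N\norm{f}_{L^2}.
\end{equation}
Let $f+e$ and $h+e'$ be the computed values of two entries $f$ and $h$. By \eqref{eq:fft}, $e$ and $e'$ have rms at most $\varepsilon_N\norm{f}_{L^2}$ and $\varepsilon_N\norm{h}_{L^2}$. In particular, $\max|e|\le\sqrt N\varepsilon_N\norm{f}_{L^2}\le\norm{f}_{L^\infty}$. Thus $(f+e)(h+e')-fh=eh+(f+e)e'$ has rms at most
\[
\varepsilon_N\big(\norm{f}_{L^2}\norm{h}_{L^\infty}+2\norm{f}_{L^\infty}\norm{h}_{L^2}\big).
\]
Each entry of $AB$ is a sum of two products $fh$. Rounding in the pointwise multiplication, the addition and the inverse transform contributes a further $L^2$ error of $\Or(\varepsilon_N)\norm{f}_{L^\infty}\norm{h}_{L^2}$ per product. Dropping coefficients that are known to vanish does not increase the $L^2$ error. By \eqref{eq:L2-Linfty} and $\sqrt N\varepsilon_N\lesssim n^{3/4}u$, every computed entry of $\Delta:=\fl(AB)-AB$ therefore satisfies
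\begin{equation}\label{eq:entrywise}
\norm{\Delta_{ij}}_{L^\nu}\lesssim n^{3/4}u\sum_{k=1}^2\norm{A_{ik}}_{L^\infty}\norm{B_{kj}}_{L^\nu},\qquad \nu\in\{2,\infty\}.
\end{equation}

For Step 3, take $\nu=2$ and multiply \eqref{eq:entrywise} by $D_{ii}$. For Step 5, take $\nu=\infty$ and multiply by $D_{ii}/D_{jj}$. In both cases, inserting $D_{kk}^{-1}D_{kk}$ between the two factors gives the claimed bound for the computed entries. In Step 5, the remaining entries satisfy $|\Delta_{11}|=|\Delta_{22}|$ and $\lambda^{-1}|\Delta_{12}|\le\lambda|\Delta_{21}|$ on $\TT$, so they obey it too.

In layer stripping, the entries of $A$ are monomials and each output coefficient is a sum of two scalar products. Hence \eqref{eq:entrywise} holds for $\nu=2$ without the factor $n^{3/4}$.
\end{proof}

\begin{lemma}[The computed residual is small]\label{lem:computed}
Suppose that $nu$ is below a sufficiently small absolute constant. Let $\bg$ be the computed output of either algorithm on an arbitrary input $H$ of length $n$. Then, for every $\lambda\ge1$,
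\[
\lambda\norm{\br(\bg,H)}\lesssim nu\,w(\bg)\wn{H}.
\]
\end{lemma}

\begin{proof}
In this proof, $\bg'$, $\bg''$ and $H''$ denote the computed quantities in Algorithm~\ref{alg:inverse}, while $W_\bg$ is always the exact transfer matrix of $\bg$.

\emph{Errors in the products.} For the fast algorithm, define
\[
\alpha_1:=C_1u,\qquad 1+\alpha_n:=(1+\alpha_m)(1+\alpha_l)(1+C_1n^{3/4}u),
\]
with $C_1$ a large absolute constant. The matrix $\hat W$ returned by a call of length $n$ satisfies $\wn{\hat W-W_\bg}\le\alpha_nw(\bg)$. For $n=1$ this holds because each entry has relative error $\Or(u)$. For $n>1$, induction and \eqref{eq:weighted} show that the exact product of the two stored factors is within $((1+\alpha_m)(1+\alpha_l)-1)w(\bg)$ of $W_\bg$. By Lemma~\ref{lem:product}, rounding adds at most $C_1n^{3/4}u(1+\alpha_m)(1+\alpha_l)w(\bg)$, as required.

At depth $d$ of the recursion we have $2^d<2n$, and there are at most $2^d$ calls, each of length at most $\lceil n/2^d\rceil\le2n/2^d$. Hence
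\[
\log(1+\alpha_n)\le C_1u\sum_{d\ge0:\ 2^d<2n}2^d(2n/2^d)^{3/4}\lesssim nu,
\]
so $\alpha_n\lesssim nu$. Applying Lemma~\ref{lem:product} to Step 3, we obtain
\begin{equation}\label{eq:defect}
H''=T_l(W_{\bg'}H)+\Delta,\qquad \wn{\Delta}\le\theta\,w(\bg')\wn{H},
\end{equation}
where $\theta=Knu$ for an absolute constant $K$. For layer stripping, only $\alpha_1$ and one direct product enter, so \eqref{eq:defect} holds with $\theta=Ku$.

\emph{The residual.} We prove by induction that $\lambda\norm{\br(\bg,H)}\le8Knu\,w(\bg)\wn{H}$ whenever $8Knu\le1$. For $n=1$ we have $|r_0|=|q-g_0p|/s(g_0)\lesssim u|q|$, both when $g_0=\fl(q/p)$ and when $p=0$ and $g_0=1/u$. This is the claim, provided that $K$ was chosen large enough.

For $n>1$, Lemma~\ref{lem:residual}(b) and linearity give
\[
\br(\bg,H)=\big(\br(\bg',T_mH),\ \br(\bg'',H'')\big)-\big(0,\ \br(\bg'',\Delta)\big).
\]
The first vector consists of the residuals of the two recursive calls, and $\wn{H''}\le(1+\theta)w(\bg')\wn{H}$. The second vector is bounded by \eqref{eq:weighted} and \eqref{eq:defect}. Thus $\lambda\norm{\br(\bg,H)}$ is at most $w(\bg)\wn{H}$ times
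\[
8Ku\sqrt{m^2+l^2}\,(1+\theta)+\theta\le8Ku\sqrt{m^2+l^2}+2\theta .
\]
For the fast algorithm, $\sqrt{m^2+l^2}\le\frac34n$ and $\theta=Knu$. For layer stripping, $\sqrt{m^2+l^2}\le n-\frac12$ and $\theta=Ku$. In both cases the right-hand side is at most $8Knu$.
\end{proof}

\subsection{Proof of stability for both algorithms}
\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The stored input $\hat G$ satisfies $\wn{\hat G-G}\le u\wn{G}$. Apply Lemma~\ref{lem:computed} to $\hat G$ and \eqref{eq:weighted} to $G-\hat G$. By linearity,
\[
\lambda\norm{\br(\hbga,G)}\lesssim nu\,w(\hbga)\wn{G}\qquad\text{for every }\lambda\ge1 .
\]
The computation does not involve $\lambda$, so we may choose it now. Put $\sigma:=\sqrt n\,(\norm{\bga}+\norm{\hbga})$. If $\sigma=0$, the error bound is trivial. Otherwise take $\lambda:=\max\{1,1/\sigma\}$. We have $\norm{\hbga}_1\le\sigma$, and $\norm{b}_{L^2}\le\sigma$ by \eqref{eq:small}. Hence $w(\hbga)\le e$ and $\wn{G}\le1+(\lambda-1)\norm{b}_{L^2}\le2$, and so
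\[
\norm{\br(\hbga,G)}\lesssim nu\min\{1,\sigma\}.
\]
For small $c$, Lemma~\ref{lem:error} applies to $\bg=\hbga$. Since $(1+\sigma)\min\{1,\sigma\}\le2\sigma$, it gives
\[
\norm{\hbga-\bga}\lesssim\eta^{-1/2}nu\,\sigma\le n^{3/2}\eta^{-1/2}u\,\big(2\norm{\bga}+\norm{\hbga-\bga}\big).
\]
For small $c$, the last term can be absorbed into the left-hand side, which proves the error bound.

Finally, for small $c$ this bound and \eqref{eq:lower} give $\norm{\hbga}\le2\norm{\bga}\le2\eta^{-1/2}<1/u$. Thus no entry of $\hbga$ equals $1/u$. The rule for $p=0$ was never invoked, and $\hbga$ is the output of the unmodified algorithm. The bit count follows from $u=2^{-r}$.
\end{proof}

\end{document}
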